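# RESNETS WITH WEIGHT DECAY ARE QUASI-POLYNOMIALLY OPTIMAL COMPOSITE KERNEL LEARNERS ON THE BOOLEAN CUBE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The neural path kernel of a residual network (ResNet) is a sum over exponentially many sub-networks, and it has been asked whether the summands are combined optimally. We study this question for global minimisers of the weight-decay objective, in ReLU ResNets with one gated layer per block, on Boolean inputs. Suppose some ResNet fits the target, and let $B$ bound its number of gates, its norm under the *best* combination of sub-network kernels, the input dimension and the inverse error. We prove that every sufficiently deep and wide ResNet, with a suitable weight decay, learns the target from $\exp(O(\log^3B))$ examples. Conversely, whatever a ResNet of width at least $n$ learns from $n$ examples ($n$ exceeding the dimension) has such a description with $B=\mathrm{poly}(n)$. We also prove that these minimisers, however deep, reduce to a few adaptive calls to constant-depth circuits. Under an average-case hypothesis on threshold circuits, it follows that the quasi-polynomial cannot be replaced by a polynomial.

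## 1 INTRODUCTION

Kernels offer a tractable account of deep learning. The neural tangent kernel (Jacot et al., 2018) describes networks whose features stay fixed. The neural path kernel (Lakshminarayanan and Singh, 2020) is built from the on/off states of the ReLU gates, and so it changes during training.

The paper *Deep Learning is Composite Kernel Learning* (henceforth CKL) worked out how the architecture shapes this kernel. A ResNet with $b$ skip connections contains $2^b$ sub-networks. Each contributes a product of layer-wise kernels, and the ResNet adds these products. CKL noted the resemblance to multiple kernel learning, and left open whether the $2^b$ kernels are combined optimally.

With one hidden layer the matter is settled. Weight decay equals the $\ell_1$ path norm (Neyshabur et al., 2015), and it performs multiple kernel learning over the gates (Dwaraknath et al., 2023). Depth brings two difficulties.

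**Too few coefficients:** The combination that weight decay directly controls has one coefficient per gate. For a given network, this can be exponentially worse than one coefficient per sub-network (Proposition 3.3).

**Too many networks:** Training also chooses the gates, and may find an entirely different network for the same target. A comparison of the two regularisers must therefore range over all networks.

### 1.1 CONTRIBUTIONS IN THIS WORK

We make this comparison in terms of sample complexity. Throughout, inputs are Boolean, and training means global minimisation. The norm of a network under the optimal combination is denoted by $\Omega$.

• **Depth Reduction:** A ResNet of any depth, whose dimension, number of gates and $\Omega$ are at most $B$, is uniformly approximated by a threshold circuit of size $\mathrm{poly}(B)$ and depth $O(\log^2B)$ (Theorem 4.1). The circuit repeatedly freezes soft gates, sums over paths, and updates all the gates at once.

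• **Quasi-Polynomial Optimality:** In networks at least as wide as the sample, weight decay learns from quasi-polynomially many examples exactly those targets that can be fitted with quasi-polynomial size and $\Omega$ (Corollary 5.1). This holds for every input distribution.

• **Depth Collapse:** At every depth, a minimiser of width at least $n$, trained on $n$ examples, is approximated on average by a decision tree. The tree makes $n^{O(1/k)}\mathrm{polylog}(n)$ queries to circuits of depth $O(k)$, for any $k\le\log n$ (Theorem 5.2).

• **A Conditional Gap:** If Boolean formulas are strongly hard on average for constant-depth threshold circuits, then some targets of polynomial size and $\Omega$ cannot be learnt in this way from polynomially many examples (Corollary 5.2). Removing all hypotheses from this statement would resolve an open problem in circuit complexity.

**Message:** In this setting, deep learning is optimal composite kernel learning on the quasi-polynomial scale. On the polynomial scale, weight decay limits how much of the available depth a wide network can use.

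**Organisation:** Section 2 fixes the model. Section 3 defines the optimal combination. Section 4 presents the depth reduction, and Section 5 the main results. All proofs are in the appendix.

## 2 ARCHITECTURE, TRAINING AND CIRCUITS

Inputs lie in $\mathcal X=\{-1,1\}^{d-1}\times\{1\}$, where the last coordinate supplies biases. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|,\|\cdot\|_F$ for the operator and Frobenius norms. Logarithms are natural. The letter $C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise.

**ResNet:** A network with $b$ blocks and width $w$ computes
$$h_0=W_0x,\qquad h_j=h_{j-1}+U_j\,\mathrm{relu}(V_jh_{j-1}),\qquad \hat y_\Theta(x)=\langle a,h_b\rangle,$$
where $W_0\in\mathbb R^{w\times d}$, $U_j,V_j\in\mathbb R^{w\times w}$ and $a\in\mathbb R^w$. The sum of squares of all the weights is $R(\Theta)$. A hidden unit $u$ of block $j$ has a row $V_u$ of $V_j$ and a column $U_u$ of $U_j$. We call $u$ a *gate* if both are non-zero, and let $N(\Theta)$ be the number of gates.

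**Definition 2.1** (Training). *Fix a target $F:\mathcal X\to[0,1]$ and a distribution $\mathcal D$ on $\mathcal X$. The risk is*
$$L(\Theta)=\mathbb E_{\mathcal D}\min\{1,|\hat y_\Theta(x)-F(x)|\},$$
*and $L_n$ is its empirical version on $n$ examples. For fixed $b$, $w$ and $\lambda>0$, a **minimiser** is a global minimiser of $L_n(\Theta)+\lambda R(\Theta)$.*

**Definition 2.2** (Threshold Circuit). *Each node of a threshold circuit outputs $1$ if an integer combination of earlier bits reaches an integer threshold, and $0$ otherwise. The size is the number of inputs and nodes, plus the sum of the absolute values of all weights and thresholds. Numbers are represented in binary fixed point.*

All circuits are non-uniform. We use two standard facts. Any function from $O(\log B)$ bits to $O(\log B)$ bits has a circuit of constant depth and size $B^{O(1)}$, namely a look-up table. The sum of $B^{O(1)}$ numbers of $O(\log B)$ bits also has such a circuit (Chandra et al., 1984).

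## 3 COMBINING THE KERNELS OF THE SUB-NETWORKS

Order the gates by block, and regard the output as a last unit $o$ with $V_o=a^\top$. Put $P_u=V_uW_0$. Put $W_{uv}=V_uU_v$ if $v$ lies in an earlier block than $u$, and $W_{uv}=0$ otherwise. The pre-activations then satisfy
$$q=Px+W\,\mathrm{relu}(q),\qquad \hat y_\Theta=q_o. \tag{1}$$
Conversely, every strictly lower triangular system (1) is realised by a ResNet with one gate per block. To see this, copy $x$ into $d$ coordinates of $h_0$ and let each gate write to a coordinate of its own.

**Definition 3.1** (Paths). *A path is a possibly empty sequence $p=(u_1,\dots,u_k)$ of gates in strictly increasing blocks. With $G_u(x)=\mathbf 1\{q_u(x)>0\}$, its activity, value and kernel are*
$$A(x,p)=\prod_{u\in p}G_u(x),\qquad v_p=W_{ou_k}\cdots W_{u_2u_1}P_{u_1},\qquad H_p(x,x')=\langle x,x'\rangle A(x,p)A(x',p).$$
*The empty path has value $P_o$.*

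Expanding (1) gives $\hat y_\Theta(x)=\sum_pA(x,p)\langle v_p,x\rangle$. With one gate per block, the paths are the $2^b$ sub-networks. With wider blocks, the kernel of a sub-network is the sum of $H_p$ over the paths that use exactly its blocks. Allowing one coefficient per path therefore only makes the benchmark more demanding.

**Definition 3.2** (Cost of a Combination). *For a probability vector $\beta$ on paths, the cost of $\Theta$ in the kernel $H_\beta=\sum_p\beta_pH_p$ is $\sum_p|v_p|^2/\beta_p$, with $0/0=0$.*

This is the primal regulariser of multiple kernel learning (Bach et al., 2004), evaluated at the network's own path values. Its minimum is an $\ell_1$ path norm.

**Proposition 3.1** (Optimal Combination). *The least cost is $\Omega(\Theta)^2$, where $\Omega(\Theta)=\sum_p|v_p|$.*

Given numbers $\eta_u\ge0$, let $K=\prod_j(1+\sum_{u\in\text{block }j}\eta_u)$. We call $\beta_p=K^{-1}\prod_{u\in p}\eta_u$ a *product combination*. Its kernel is
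$$H_\beta(x,x')=\frac{\langle x,x'\rangle}{K}\prod_{j=1}^b\Big(1+\sum_{u\in\text{block }j}\eta_uG_u(x)G_u(x')\Big).$$

**Proposition 3.2** (Weight Decay Controls a Product Combination). *Take $\eta_u=|U_u||V_u|$, let $K(\Theta)$ be the resulting $K$, and write $R=R(\Theta)$. The cost is at most $(|a|\|W_0\|K(\Theta))^2$. Moreover,*
$$\Omega(\Theta)\le|a|\|W_0\|K(\Theta),\qquad |a|\|W_0\|\le\frac R2,\qquad \sum_u\eta_u\le\frac R2,\qquad K(\Theta)\le\Big(1+\frac R{2b}\Big)^b.$$

**Proposition 3.3** (Product Combinations Can Be Poor). *For $m\ge2$ and $k\ge1$, there is a ResNet with $mk$ gates whose optimal cost is $m^2$, and whose cost under every product combination is at least $m^{k+1}$.*

## 4 DEPTH REDUCTION WITH SOFT GATES

Proposition 3.3 shows that a network with small $\Omega$ may have to be rebuilt before weight decay finds it cheap. We rebuild it using soft gates. For $\rho>0$, let
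$$\sigma_\rho(t)=\rho\log(1+e^{t/\rho})=\max_{0\le s\le1}\{st+\rho\,\mathrm{ent}(s)\}, \tag{2}$$
where $\mathrm{ent}$ is the binary entropy. The maximiser is the soft gate $s=\sigma_\rho'(t)=1/(1+e^{-t/\rho})$. We have $\sigma_\rho''=s(1-s)/\rho$ and $\partial_\rho\sigma_\rho=\mathrm{ent}(s)$. Scalar functions and inequalities apply to vectors coordinate-wise.

**Lemma 4.1.** *Let $Q$ be a non-negative, strictly lower triangular $m\times m$ matrix with row sums at most $1$. For $s\in[0,1]^m$, put $S=\mathrm{diag}(s)$ and $\Gamma=(I-QS)^{-1}Q$. Then*
$$\Gamma(\mathbf 1-s)\le\mathbf 1,\qquad \Gamma\,\mathrm{ent}(s)\le(1+\log m)\mathbf 1.$$

The first inequality says that a random path is stopped by a gate at most once. A soft gate has curvature only to the extent that it stops paths, so linearisation errors do not grow with depth. The second inequality lets us harden all the gates quickly.

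**Theorem 4.1** (Depth Reduction). *Let $B\ge3$, and let $\Theta$ be a ResNet with $d,N(\Theta),\Omega(\Theta)\le B$. There is a threshold circuit of depth $O(\log^2B)$ and size $B^{O(1)}$ whose output is within $1/B$ of $\hat y_\Theta(x)$ for every $x\in\mathcal X$.*

Shallow circuits are cheap for weight decay. They can be run at a tiny amplitude, and the result can then be amplified along a single coordinate.

**Lemma 4.2.** *Suppose a threshold circuit of depth $D\ge1$ and size $T\ge2$ computes $g:\mathcal X\to[0,1]$. Then every ResNet architecture with $b\ge CD\log T$ and $w\ge3T$ computes $g$ with $R(\Theta)\le CD\log T$.*

## 5 MAIN THEORETICAL RESULTS

**Theorem 5.1** (Weight Decay Competes with the Optimal Combination). *There are absolute constants $C_1,C_2$ such that the following holds. Let $\varepsilon,\delta\in(0,1)$ and $B\ge\max\{3,d,1/\varepsilon\}$. Suppose some ResNet $\Theta^*$ has $L(\Theta^*)\le\varepsilon$ and $N(\Theta^*),\Omega(\Theta^*)\le B$. Take any*
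$$b\ge C_1\log^3B,\qquad w\ge B^{C_1},\qquad n\ge\exp(C_2\log^3B)\log(2/\delta),$$
*and set $\lambda=\varepsilon/(C_1\log^3B)$. With probability at least $1-\delta$ over $n$ i.i.d. examples, every minimiser has risk at most $5\varepsilon$.*

The learner is told nothing about the gates of $\Theta^*$, and its depth and width have no upper limit.

**Theorem 5.2** (Converse and Depth Collapse). *Let $w\ge n>d$ and $n\ge4$. Let $\Theta$ be a minimiser for any $b\ge1$, any $\lambda>0$ and any training set of size $n$.*

*(i) There is a ResNet $\Theta'$ with $N(\Theta'),\Omega(\Theta')\le n^C$ and $\mathbb E_{\mathcal D}|\hat y_{\Theta'}-\hat y_\Theta|\le1/n$.*

*(ii) For every integer $1\le k\le\log n$, there is a binary decision tree $g$ with $\mathbb E_{\mathcal D}|g-\hat y_\Theta|\le2/n$. Its depth is at most $n^{C/k}\log^Cn$, its queries are threshold circuits of depth at most $Ck$ and size at most $n^C$, and its leaves hold numbers.*

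Call a quantity *quasi-polynomial* if it is at most $\exp(\mathrm{polylog}\,d)$.

**Corollary 5.1** (Equivalence). *For a sequence of problems $(F_d,\mathcal D_d)$, the following are equivalent as $d\to\infty$.*

*(a) For every fixed $\varepsilon>0$, there are ResNets of risk at most $\varepsilon$ with quasi-polynomial $N$ and $\Omega$.*

*(b) For every fixed $\varepsilon>0$, there are $b$, $\lambda$ and $w\ge n>d$, with $n$ quasi-polynomial, such that with probability at least $1/2$ every minimiser has risk at most $\varepsilon$.*

A learner that constrains $N$ and $\Omega$ directly needs only $\mathrm{poly}(B)$ examples, by path-norm generalisation bounds (Gonon et al., 2024). To separate weight decay from that learner, we need an unproved hypothesis.

**Hypothesis H.** *There are $\gamma>0$ and functions $F_d:\mathcal X\to\{0,1\}$, computed by Boolean formulas of polynomial size, with the following property. Every sequence of $\{0,1\}$-valued threshold circuits $\mathcal C_d$ of constant depth and polynomial size satisfies $|\mathbb E[(2F_d-1)\mathcal C_d]|\le2^{-d^\gamma}$ under the uniform distribution, for all large $d$.*

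This is a strong average-case form of the conjecture $\mathsf{TC}^0\ne\mathsf{NC}^1$. Its analogue for AND/OR circuits is a theorem, with parity as $F_d$ (Håstad, 2014).

**Corollary 5.2** (Conditional Gap). *Assume Hypothesis H. Its functions $F_d$ are computed exactly by ResNets with one gate per block and polynomial $N$ and $\Omega$. Yet for every constant $c$ and all large $d$, every minimiser with $d<n\le d^c$ and $w\ge n$ has risk above $1/5$ under the uniform distribution, whatever $b$ and $\lambda$ are.*

• **Source of the Gap:** A deep ResNet memorises $n$ examples with $R=O(\log n)$. A target that costs more than this loses to memorisation. Theorem 5.2 shows that such a budget buys only a bounded number of wide sequential steps between a few narrow ones.

• **Some Hypothesis Is Needed:** It is not known that $\mathsf P/\mathrm{poly}\ne\mathsf{TC}^0$. If these classes were equal, Theorem 5.1 would hold with $\log B$ in place of $\log^3B$ (Appendix E), and no gap of this kind would exist.

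## 6 RELATED AND FUTURE WORK

Veit et al. (2016) introduced the view of a ResNet as an ensemble of sub-networks. Path norms and their function classes have been studied by Neyshabur et al. (2015), Barron and Klusowski (2018), Gonon et al. (2024) and Nakhleh and Nowak (2026). Bounding a path norm by layer norms, as in Proposition 3.2, is standard. We know of no earlier quasi-polynomial comparison in the opposite direction at unbounded depth.

Golowich et al. (2018) approximate Frobenius-bounded feed-forward networks by a shallower network followed by a univariate function. Jacot (2023) and Boix-Adserà (2025) study the low-rank bias of weight decay at large depth. Theorem 5.2 also exploits low rank, but it tolerates skip connections and polynomially large amplification. Jacot (2025) relates a different parameter norm on ResNets to circuit size. We take the comparison with a memorising network from Parkinson et al. (2024), who used it to separate depths two and three. Barriers from circuit complexity to depth separation appear in Vardi and Shamir (2020).

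Theorem 4.1 is an analogue, for path norm, of formula balancing (Spira, 1971; Brent, 1974). Its proof draws on softplus smoothing (Chen and Mangasarian, 1996), the self-concordance of the logistic function (Bach, 2010), the quadratic convergence of entropy-regularised policy iteration (Cen et al., 2022), and path sampling (Barron and Klusowski, 2018). Danieli et al. (2023) used Newton's method to evaluate layers in parallel. What we add is the polylogarithmic bound on the number of rounds for non-smooth networks. The splitting in Appendix D adapts the Lyapunov–Schmidt method, and is in the spirit of Valiant (1977).

Three questions remain open.

1. *The Exponent:* We do not know whether $\log^3B$ is the right order in Theorem 5.1.

2. *The Hypothesis:* We have not derived Corollary 5.2 from the worst-case conjecture $\mathsf{TC}^0\ne\mathsf{NC}^1$.

3. *Practical Training:* Our results do not cover the local minima found by gradient descent, or networks with normalisation layers.

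## 7 CONCLUSION

For global minimisers of wide ResNets on Boolean inputs, weight decay and the optimal combination of sub-network kernels learn the same targets, up to a quasi-polynomial change in resources. The reason is that soft gates turn any network of small size and small $\Omega$ into a shallow one. Under Hypothesis H, a super-polynomial gap remains, and no choice of depth closes it.

## A PROOFS FOR SECTION 3

**Proposition 3.1.** Cauchy–Schwarz gives $\Omega^2\le(\sum_p\beta_p)(\sum_p|v_p|^2/\beta_p)$, with equality when $\beta_p\propto|v_p|$. ∎

**Proposition 3.2.** Bounding each inner product in Definition 3.1 gives
$$|v_p|\le|a|\|W_0\|\prod_{u\in p}\eta_u. \tag{3}$$
Since $\sum_p\prod_{u\in p}\eta_u=K$, the bounds on the cost and on $\Omega$ follow. The other three bounds follow from the AM–GM inequality. ∎

**Proposition 3.3.** In (1), take $m$ disjoint chains of $k$ gates with unit weights. Feed the first gate of each chain by a unit vector $P_u$, and connect its last gate to $o$. Use one gate per block. The $m$ chains have $|v_p|=1$, and all other paths have value zero.

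A product combination includes each gate $u$ independently, with some probability $\mu_u$. Since $\mu(1-\mu)^{m-1}\le1/m$,
$$\prod_{p\text{ a chain}}\beta_p=\prod_u\mu_u(1-\mu_u)^{m-1}\le m^{-mk}.$$
By AM–GM, the sum of $1/\beta_p$ over the chains is at least $m\cdot m^k$. ∎

## B PROOFS FOR SECTION 4

### B.1 Lemma 4.1

The matrix $(I-QS)^{-1}=\sum_{k<m}(QS)^k$ is non-negative. Applying it to
$$Q(\mathbf 1-s)\le\mathbf 1-Qs=(I-QS)\mathbf 1$$
gives the first claim. The series also gives $\Gamma\mathbf 1\le m\mathbf 1$. By (2) with $\rho=1$ and $t=-\log m$,
$$\mathrm{ent}(s_u)=\mathrm{ent}(1-s_u)\le(1-s_u)\log m+1/m.$$
The second claim follows. ∎

### B.2 Theorem 4.1

**Step 1: Normalisation.** Define $\omega_u=|P_u|+\sum_v|W_{uv}|\omega_v$, so that $\omega_o=\Omega$. Units with $\omega_u=0$ vanish identically and can be deleted, and we may assume $\Omega>0$. Put
$$z_u=\frac{q_u}{\omega_u\sqrt d},\qquad \ell_u=\frac{P_ux}{\omega_u\sqrt d},\qquad M_{uv}=\frac{W_{uv}\omega_v}{\omega_u}.$$
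Then
$$z=\ell+M\,\mathrm{relu}(z),\qquad |\ell_u|+\sum_v|M_{uv}|\le1. \tag{4}$$
In particular $|z|_\infty\le1$. The matrix $M$ does not depend on $x$, and it has order $m\le B+1$. Set $Q_{uv}=|M_{uv}|$ and $\Lambda=1+\log m$. For every $s\in[0,1]^m$, the entries of $(I-MS)^{-1}M$ are bounded in absolute value by those of $\Gamma$.

**Step 2: Softening the gates.** Let $z^\rho$ solve the triangular system $z^\rho=\ell+M\sigma_\rho(z^\rho)$. It is smooth in $\rho>0$ and tends to $z$ as $\rho\to0$. With $s=\sigma'_\rho(z^\rho)$,
$$\frac{dz^\rho}{d\rho}=(I-MS)^{-1}M\,\mathrm{ent}(s).$$
Lemma 4.1 therefore gives
$$|z^\rho-z^{\rho'}|_\infty\le\Lambda|\rho-\rho'|,\qquad |z^\rho-z|_\infty\le\Lambda\rho. \tag{5}$$

**Step 3: One round.** Suppose $|y-z^\rho|_\infty\le\rho/2$. Freeze the gates at $s=\sigma'_\rho(y)$, and let $y^+$ solve
$$y^+=\ell+M\big[\sigma_\rho(y)+S(y^+-y)\big].$$
By (2), this means
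$$y^+=(I-MS)^{-1}f,\qquad f=\ell+\rho M\,\mathrm{ent}(s). \tag{6}$$
Subtracting the equations for $z^\rho$ and $y^+$ gives
$$z^\rho-y^+=(I-MS)^{-1}M\chi,\qquad \chi=\sigma_\rho(z^\rho)-\sigma_\rho(y)-S(z^\rho-y).$$

The function $\log(1-\sigma'_\rho)$ is $1/\rho$-Lipschitz. Hence $\sigma''_\rho(t)\le\sqrt e\,(1-s_u)/\rho$ whenever $|t-y_u|\le\rho/2$. Taylor's theorem gives $0\le\chi\le\frac{\sqrt e}8\rho(\mathbf 1-s)$. By Lemma 4.1,
$$|y^+-z^\rho|_\infty\le\tfrac{\sqrt e}{8}\rho<0.21\rho.$$
So any $\tilde y$ within $\rho/25$ of $y^+$ in the maximum norm is within $\rho/4$ of $z^\rho$.

**Step 4: The schedule.** After a round, replace $y$ by $\tilde y$ and $\rho$ by $\rho'=\rho(1-\frac1{8\Lambda})$. By (5),
$$|\tilde y-z^{\rho'}|_\infty\le3\rho/8\le\rho'/2,$$
so Step 3 applies again.

Start at $\rho=4$. The solution of $y=M\sigma_4(y)$ does not depend on $x$. It is within $1$ of $z^4$, by induction over the units, using (4) and the fact that $\sigma_4$ is $1$-Lipschitz. A rounded copy is therefore a valid starting point, which we wire into the circuit.

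Stop after the first round with $(\Lambda+1)\rho\le B^{-3}/2$. This takes $O(\Lambda\log B)=O(\log^2B)$ rounds, and $\rho\ge B^{-O(1)}$ throughout. By (5), the final value of $\Omega\sqrt d\,\tilde y_o$ is within $1/(2B)$ of $\hat y_\Theta$. A table computes this value to a further $1/(2B)$.

**Step 5: A round has constant depth.** We store $y$ with $O(\log B)$ bits per coordinate. This is possible because $|y|_\infty=O(\Lambda)$.

Consider a walk $u=u_0,u_1,\dots$ that moves from $v$ to $v'$ with probability $Q_{vv'}$, and stops with the remaining probability. Expanding (6) gives
$$y_u^+=\mathbb E\sum_{k\ge0}f_{u_k}\prod_{i=1}^k\mathrm{sign}(M_{u_{i-1}u_i})\,s_{u_i},$$
where the sum runs until the walk stops. Since $|f|_\infty\le4$, the sum is at most $4m$ in absolute value. The law of the walk depends on neither $x$ nor $s$.

Fix the circuits of the earlier rounds, so that $s$ and $f$ are functions of $x$. Apply Hoeffding's inequality and a union bound over $\mathcal X$. For each $u$, this yields a list of $O(m^2d/\rho^2)$ walks whose average is within $\rho/50$ of $y^+_u$ for all $x$. We wire in these lists.

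It remains to compute the averages to accuracy $\rho/50$. Tables give $\log s_v$ and $\mathrm{ent}(s_v)$, which have magnitude at most $B^{O(1)}$. Tables and iterated addition give $f$. A product along a walk is obtained by adding logarithms and applying a table. One more table multiplies by $f_{u_k}$, and one more addition forms the average. A precision of $O(\log B)$ bits suffices at each of these stages. A round thus has constant depth and size $B^{O(1)}$. ∎

### B.3 Lemma 4.2

Let $\alpha<1$ be a power of $2$. Give each input bit and each node its own coordinate of $h$. A node at depth $j$ will hold $\alpha^{2j+1}$ times its value. The matrix $W_0$ arranges this at depth $0$ for the bits $(x_i+x_d)/2$, the last of which is the constant $1$.

A node at depth $j$ has the form
$$\mathbf 1\{t\ge1\}=\mathrm{relu}(t)-\mathrm{relu}(t-1),$$
where $t$ is an integer combination of earlier bits and the constant. Block $j$ implements it with two units. Their pre-activations are $\alpha^{2j}t$ and $\alpha^{2j}(t-1)$, and their outgoing weights are $\pm\alpha$. Reading from depth $i<j$ scales a circuit weight by $\alpha^{2j-2i-1}\le\alpha$.

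Block $D+1$ combines the output digits in the same way, and writes $\alpha^{2D+3}g(x)\ge0$ to a fresh coordinate. For a suitable $\alpha$ of order $1/T$, every matrix so far has Frobenius norm at most $1$.

A block with one gate and unit weights doubles a non-negative coordinate, and adds $2$ to $R$. Append $(2D+3)\log_2(1/\alpha)$ such blocks, and read the coordinate with weight $1$. Larger architectures are padded with zeros. ∎

## C PROOF OF THEOREM 5.1

**A cheap competitor.** Apply Theorem 4.1 to $\Theta^*$. Clip the output to $[0,1]$, which cannot increase the loss, and apply Lemma 4.2. For $C_1$ large enough, the learner's architecture contains a network $\Theta^\circ$ with
$$L(\Theta^\circ)\le2\varepsilon,\qquad R(\Theta^\circ)\le R_0:=C_1\log^3B.$$

**Uniform convergence.** We use a weighted path norm, following E et al. (2019). Let $\mathcal F_0=\{x\mapsto\langle v,x\rangle:|v|\le1\}$, and define the increasing sequence of classes
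$$\mathcal F_{j+1}=\mathrm{conv}\big(\mathcal F_0\cup\tfrac14\mathrm{relu}(\mathcal F_j)\cup-\tfrac14\mathrm{relu}(\mathcal F_j)\big).$$
All three sets in the union contain $0$, so the Rademacher complexity of the union is at most the sum of their complexities. By contraction, $\mathrm{Rad}(\mathcal F_{j+1})\le\sqrt{d/n}+\frac12\mathrm{Rad}(\mathcal F_j)$. Hence $\mathrm{Rad}(\mathcal F_j)\le2\sqrt{d/n}$ for all $j$.

Put $\tilde\omega_u=|P_u|+4\sum_v|W_{uv}|\tilde\omega_v$. Induction on (1) gives $\hat y_\Theta\in\tilde\omega_o\mathcal F_b$. If $R(\Theta)\le R$, then (3) gives
$$\tilde\omega_o=\sum_p4^{\mathrm{length}(p)}|v_p|\le\tfrac R2e^{2R}\le e^{3R}.$$

The loss is $1$-Lipschitz and takes values in $[0,1]$. The standard Rademacher bound (Mohri et al., 2018, Theorem 3.3) now shows that, with probability at least $1-\delta/2$,
$$\sup_{R(\Theta)\le4R_0}\big(L(\Theta)-L_n(\Theta)\big)\le4e^{12R_0}\sqrt{\frac dn}+\sqrt{\frac{\log(2/\delta)}{2n}}.$$
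The right side is at most $\varepsilon$ when $C_2$ is large enough.

**Conclusion.** By Hoeffding's inequality, $L_n(\Theta^\circ)\le3\varepsilon$ with probability at least $1-\delta/2$. Since $\lambda=\varepsilon/R_0$, every minimiser then satisfies $L_n(\Theta)+\lambda R(\Theta)\le4\varepsilon$. Thus $R(\Theta)\le4R_0$, and on the intersection of the two events $L(\Theta)\le5\varepsilon$. ∎

## D PROOF OF THEOREM 5.2

### D.1 Memorisation bounds the norm

On $\mathcal X$, the function $\mathrm{relu}(\langle x_s,x\rangle-(d-1))$ is the indicator of $x=x_s$. Use one such unit in the first block for each distinct training input, with outgoing weight $F(x_s)$ into a fresh coordinate. The three matrices involved have Frobenius norms at most $\sqrt d$, $2d\sqrt n$ and $\sqrt n$. The product of these bounds is at most $n^3$. We can therefore rescale so that each norm is at most $1$, and the coordinate holds $n^{-3}F(x_s)$ on the training set.

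Let $b'=\min\{b,\lceil\log n\rceil\}$ and $\mu=n^{3/b'}$. Use $b'-1$ further blocks, each multiplying this coordinate by $\mu$ at cost $2(\mu-1)$, and use output weight $\mu$. The resulting network has $L_n=0$. Every minimiser therefore satisfies
$$R(\Theta)\le3+2b'\mu+\mu^2\le6b'n^{6/b'}. \tag{7}$$

If $b=b'$, Proposition 3.2 gives $K(\Theta)\le4^bn^6$. Otherwise $R(\Theta)=O(\log n)$ and $K(\Theta)\le e^{R(\Theta)/2}$. In both cases $R(\Theta)$ and $K(\Theta)$ are at most $n^{O(1)}$. The same bound holds for every $|h_j|$, since $|h_j|\le\sqrt d\,\|W_0\|K(\Theta)$.

### D.2 Part (i)

Let $\eta_u=|U_u||V_u|$ and $\bar\eta=\sum_u\eta_u$. For a parameter $\tau$, keep each gate independently with probability $\pi_u=\min\{1,\tau\eta_u\}$, and divide $U_u$ by $\pi_u$ if the gate is kept. Primes refer to the resulting network. Then
$$\mathbb EN'\le\tau\bar\eta,\qquad \mathbb E\bar\eta'=\bar\eta,\qquad \mathbb EK'=K.$$

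Write $\Phi_j(h)=U_j\mathrm{relu}(V_jh)$ and $\Delta_j=\Phi'_j(h_{j-1})-\Phi_j(h_{j-1})$. For fixed $x$, the vectors $\Delta_j$ are independent and centred, and
$$\sum_j\mathbb E|\Delta_j|^2\le\max_j|h_j|^2\sum_u(\pi_u^{-1}-1)\eta_u^2\le n^{O(1)}/\tau.$$
By Doob's inequality, $Z(x)=\max_j|\sum_{i\le j}\Delta_i|$ satisfies $\mathbb EZ^2\le n^{O(1)}/\tau$.

The map $\Phi_i'$ has Lipschitz constant at most $\kappa_i=\sum_{u\in\text{block }i}\eta'_u$. Hence
$$|h'_j-h_j|\le Z+\sum_{i\le j}\kappa_i|h'_{i-1}-h_{i-1}|,$$
and the discrete Gronwall inequality gives $|h_b'-h_b|\le ZK'$.

By Markov's inequality, some outcome has each of $N'$, $\bar\eta'$, $K'$ and $\mathbb E_{\mathcal D}Z^2$ at most five times its mean. Take $\tau$ to be a large enough fixed power of $n$. Then $\mathbb E_{\mathcal D}|\hat y_{\Theta'}-\hat y_\Theta|\le1/n$ and $N'\le n^{O(1)}$. Proposition 3.2 gives $\Omega(\Theta')\le n^{O(1)}$. ∎

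### D.3 A triangular splitting

**Lemma D.1.** *Let $W$ be a strictly lower triangular $N\times N$ matrix with $\|W\|_F\le\nu$, and let $0<\theta\le1\le\nu$. Then*
$$W=E+\sum_{i=1}^r\zeta_i\xi_i^\top,\qquad r\le\min\{N,36(\nu/\theta)^4\},$$
*where $E$ is strictly lower triangular, $\|E\|\le\theta$, $|\xi_i|=1$ and $|\zeta_i|\le\nu$. Moreover, there are $t_1\le\dots\le t_r$ such that $\xi_i$ is supported on indices at most $t_i$, and $\zeta_i$ on indices greater than $t_i$.*

*Proof.* The mass of a set of columns is the sum of their squared norms. Cut the columns greedily into consecutive intervals, each of which is a single column or has mass at most $\theta^2/4$. Any two consecutive intervals have total mass above $\theta^2/4$. So there are $J\le9\nu^2/\theta^2$ intervals. The block-diagonal part of $W$ has norm at most $\theta/2$, since its $1\times1$ blocks vanish.

For each interval, consider the submatrix formed by its columns and all later rows. Keep the singular components whose singular values exceed $\theta/(2\sqrt J)$. These are the terms $\zeta_i\xi_i^\top$, listed in interval order, and $t_i$ is the end of the interval. There are at most $4J\nu^2/\theta^2$ of them, and also at most $N$.

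The $J$ discarded pieces occupy disjoint columns, so together they have norm at most $\theta/2$. Let $E$ be their sum plus the block-diagonal part. ∎

### D.4 Part (ii)

It suffices to approximate $\hat y_{\Theta'}$ uniformly to within $1/n$. Rescale each gate of $\Theta'$ so that $|U_u|=|V_u|=\sqrt{\eta'_u}$. In this section $q$, $P$ and $W$ refer to the gates of $\Theta'$ only, and we put $\nu=\max\{1,\bar\eta'\}$. Then $|W_{uv}|\le\sqrt{\eta'_u\eta'_v}$, so $\|W\|_F\le\nu$. The quantities $\nu$, $|Px|$, $|q|$, $|P_o|$ and $|W_{o\cdot}|$ are all at most $n^{O(1)}$.

**Stability.** Suppose $\tilde q=Px+W\mathrm{relu}(\tilde q)+e$. Then $\tilde q-q=(I-WS)^{-1}e$ for some diagonal $S$ with entries in $[0,1]$. Expanding over paths bounds the $(u,v)$ entry of $(I-WS)^{-1}-I$ by $\sqrt{\eta'_u\eta'_v}\,K'$. Thus
$$|\tilde q-q|\le(1+\nu K')|e|\le n^{O(1)}|e|. \tag{8}$$

**Few blocks.** If $b\le k$, evaluate (1) block by block with $O(\log n)$ bits. By (8), this gives a sufficiently accurate circuit of depth $O(k)$ and size $n^{O(1)}$. The tree queries its $O(\log n)$ output bits.

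**Many blocks.** If $b>k$, then $b'\ge k$, and (7) gives $\nu=O(n^{6/k}\log n)$. Apply Lemma D.1 with $\theta=n^{-C_3/k}$, where $C_3\ge1$ is chosen below. Since $k\le\log n$, we have $\theta\le1/2$.

For $c\in\mathbb R^r$, let $q(c)$ solve
$$q(c)=Px+\sum_ic_i\zeta_i+E\,\mathrm{relu}(q(c)), \tag{9}$$
and put $g_i=\langle\xi_i,\mathrm{relu}(q(c))\rangle$. By triangularity and the support conditions, $g_i$ depends only on $x$ and $c_1,\dots,c_{i-1}$.

If $|c_i-g_i|\le\epsilon_0$ for every $i$, then $q(c)$ solves (1) with a residual of norm at most $N'\nu\epsilon_0$. By (8), we can fix $\epsilon_0=n^{-O(1)}$ so that this implies
$$|q(c)-q|\le1,\qquad \big|P_ox+W_{o\cdot}\mathrm{relu}(q(c))-\hat y_{\Theta'}\big|\le\frac1{2n}. \tag{10}$$
The choice of $\epsilon_0$ does not depend on $C_3$. Any $\epsilon_0$-accurate initial segment of $c$ can be completed with exact values. Hence, by (10), its entries are at most $|q|+2$ in absolute value.

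The tree determines $c_1,\dots,c_r$ in order. Suppose $c_1,\dots,c_{i-1}$ are known, so that they are constants at the current node. Set the later entries to zero, and iterate the right side of (9) $k$ times, starting from $0$. This map is a $\theta$-contraction, so the error is at most
$$2\theta^k\Big|Px+\sum_{j<i}c_j\zeta_j\Big|\le n^{O(1)-C_3},$$
where the $O(1)$ does not depend on $C_3$.

With $O(\log n)$ bits, each iteration has constant depth and size $n^{O(1)}$, and the contraction keeps rounding errors from growing. For a large enough absolute $C_3$, a circuit of depth $O(k)$ therefore computes a value $c_i$ within $\epsilon_0$ of $g_i$. The tree queries its $O(\log n)$ bits.

Finally, the tree queries the read-out in (10), computed in the same way to accuracy $1/(2n)$. Its total depth is $O((r+1)\log n)\le n^{C/k}\log^Cn$. ∎

## E PROOFS OF THE COROLLARIES

**Corollary 5.1.** Theorem 5.1, applied with accuracy $\varepsilon/5$ and $\delta=1/2$, gives (a) ⇒ (b). Theorem 5.2(i), applied to a minimiser of risk at most $\varepsilon/2$, gives (b) ⇒ (a). ∎

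**Corollary 5.2.** Write the formula using the operations $f\wedge g=\mathrm{relu}(f+g-1)$ and $\neg f=1-f$, with leaves $(1+x_i)/2$. This is a system of the form (1). Each sub-formula is used once, so $N$ and $\Omega$ are at most a constant times the formula size.

Suppose that for infinitely many $d$, some minimiser with $d<n\le d^c$ and $w\ge n$ has risk at most $1/5$. Apply Theorem 5.2(ii) with the constant $k=\lceil2Cc/\gamma\rceil$. The tree has depth $D\le d^{\gamma/2}(c\log d)^C$.

Round its leaves at $1/2$. For large $d$, the rounded tree errs with probability at most $2(1/5+2/n)\le0.45$. The leaves partition $\mathcal X$, so the indicator $\mathcal C$ of some leaf satisfies
$$|\mathbb E[(2F_d-1)\mathcal C]|\ge0.1\cdot2^{-D}>2^{-d^\gamma}$$
for large $d$. This indicator is a conjunction of at most $D$ queries or their negations. It is therefore a threshold circuit of constant depth and polynomial size, which contradicts Hypothesis H. ∎

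**The case $\mathsf P/\mathrm{poly}=\mathsf{TC}^0$.** The rows of $M$ in (4) have $\ell_1$ norm at most $1$, so rounding errors accumulate at most linearly. Hence a Boolean circuit of size $B^{O(1)}$ computes $\hat y_\Theta$ to within $1/B$. Applying the assumed equality to the circuit evaluation problem gives Theorem 4.1 with constant depth. Appendix C then goes through with $R_0=O(\log B)$, and the sample size is polynomial in $B$. ∎
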